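# Sharp Error Bounds for EVaR Value Iteration: A Prophet Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Value iteration for entropic value-at-risk (EVaR) adds the confidence level to the state of a Markov decision process (MDP). Its original form is known to be incorrect. Once the level update is repaired, the recursion evaluates fixed policies exactly, but it can still underestimate the optimal EVaR. This paper determines by how much. Scale total costs to $[0,1]$, let $w$ be the computed value, and let $v$ be the optimal EVaR. For problems with $n\ge2$ stages, we show that the closure of the set of attainable pairs is exactly $w\le v\le nw-(n-1)w^{n/(n-1)}$. This is the prophet region of Hill and Kertz from optimal stopping. At every fixed confidence level in $(0,1)$, the worst ratio $v/w$ is $n$. It drops to $(1+o(1))\ln n$ when positive transition probabilities are bounded away from zero. For discounted MDPs we prove $v\le w+\kappa_\gamma w\ln(e/w)$, with an explicit constant that is best possible for every discount factor and every such level. We also extract from the computed value function a Markov policy that meets this bound.

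## I. Introduction

Risk-sensitive reinforcement learning (RL) replaces the expected total cost of a policy by a risk measure of that cost. Entropic value-at-risk (EVaR) [1] is an attractive choice because it equals the worst expected cost over a Kullback–Leibler (KL) ball around the nominal model. Minimizing EVaR therefore guards against both bad outcomes and modeling errors.

EVaR has no Bellman equation on the original state space. For conditional value-at-risk (CVaR), Chow et al. [2] used the decomposition of Pflug and Pichler [3] to address the same difficulty, treating the confidence level as an additional state. Ni and Lai [4] proposed a value iteration of this kind for EVaR. A related device in robust control keeps the unspent relative entropy as a state. Hansen et al. [5] use it under a Bellman–Isaacs condition, which makes the order of play irrelevant.

Hau, Delage, Ghavamzadeh and Petrik [6] showed that the recursions in [2] and [4] do not compute the optimal risk. For EVaR they found two separate defects. First, the level update in [4] is wrong even for a fixed policy. They repaired it using the chain rule for KL divergence. Second, they pointed out that the repaired decomposition remains inexact for optimization, where it interchanges a minimum and a maximum. Godbout and Durand [7] analyzed the causes of the corresponding failure for CVaR. Separately, Hau, Petrik and Ghavamzadeh [8] showed that EVaR can be optimized to any accuracy by solving a family of entropic-risk problems. None of these works bounds the error of the level-augmented EVaR recursion, and we know of no earlier bound.

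We therefore ask what the output of EVaR value iteration implies about the optimal EVaR. For a finite horizon, we determine the closure of the set of all possible pairs of computed and optimal values. It coincides with the region that Hill and Kertz [9] obtained when comparing a gambler with a prophet. In particular, the worst additive error over $n$ stages is a fraction $(1-1/n)^n$ of the cost range. We also find the worst multiplicative error at each fixed confidence level, and the exact benefit of running the iteration at a stricter level. For discounted MDPs, we find the sharp constant for each discount factor and give a policy that achieves the guarantee. The upper bounds come from estimating the KL budget that an adversary needs in order to force a given entropic risk. The lower bounds come from one family of stopping problems.

Section II collects background, and Section III defines the recursion. Sections IV and V treat discounted and finite-horizon problems. Section VI describes the extremal examples, and Section VII concludes. Proofs are in the appendices.

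## II. Preliminaries

For a bounded cost $Z$ and $\beta>0$, the entropic risk is $\mathrm{ERM}_\beta(Z)=\beta^{-1}\ln\mathbb E[e^{\beta Z}]$. For a level $\alpha\in(0,1]$, put $\rho=-\ln\alpha$ and call $\rho$ the *radius*. Writing $D$ for KL divergence, we have [1]

$$
\mathrm{EVaR}_\alpha(Z)=\inf_{\beta>0}\Big\{\mathrm{ERM}_\beta(Z)+\frac{\rho}{\beta}\Big\}=\sup_{D(Q\|P)\le\rho}\mathbb E_Q[Z]. \tag{1}
$$

We will use the Gibbs inequality. For probability vectors $q\ll p$, real numbers $c_i$ and $b>0$,

$$
\sum_i q_ic_i-\frac1bD(q\|p)\le\frac1b\ln\sum_i p_ie^{bc_i}. \tag{2}
$$

For $u\in[0,1]$ and integers $m\ge1$, define

$$
\psi_0(u)=0,\qquad \psi_m(u)=mu(1-u^{1/m}),\qquad \psi_\infty(u)=u\ln(1/u).
$$

These functions are concave and vanish at $0$ and $1$, and $\psi_m$ increases to $\psi_\infty$. The function $u+\psi_m(u)$ increases strictly from $0$ to $1$. Let

$$
\mathcal C_m=\{(w,v):0\le w\le1,\ w\le v\le w+\psi_m(w)\}.
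$$

Hill and Kertz [9] proved that, for finite $m$, $\mathcal C_m$ is exactly the set of pairs $(\sup_\tau\mathbb E X_\tau,\ \mathbb E\max_jX_j)$. Here $X_0,\dots,X_m$ range over arbitrarily dependent $[0,1]$-valued variables, and $\tau$ ranges over stopping rules. Our proofs do not invoke this theorem.

## III. EVaR Value Iteration

Consider an MDP $(\mathcal X,\mathcal A,C,P,\gamma,x_0)$ with finite state and action sets and $\gamma\in(0,1)$. After an affine change of costs, we assume $0\le C(x,a)\le1-\gamma$. The total cost $Z=\sum_{t\ge0}\gamma^tC(x_t,a_t)$ then lies in $[0,1]$. We index levels by their radii and write

$$
J(x,r)=\inf_\mu\mathrm{EVaR}_{e^{-r}}(Z\mid x_0=x,\mu),\qquad r\ge0,
$$

where $\mu$ ranges over randomized history-dependent policies. From now on, the target level $\alpha=e^{-\rho}$ lies in $(0,1)$.

**Definition 1.** *For a probability vector $p$ and bounded functions $f_i$ on $[0,\infty)$, let*

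$$
\mathbf H_p[f](r)=\sup\Big\{\sum_iq_if_i(r_i):\ q\ll p,\ r_i\ge0,\ D(q\|p)+\sum_iq_ir_i\le r\Big\}, \tag{3}
$$

*where $q$ is a probability vector. The EVaR Bellman operator is*

$$
\mathbf T[W](x,r)=\min_a\mathbf T_a[W](x,r),\qquad \mathbf T_a[W](x,r)=C(x,a)+\gamma\,\mathbf H_{P(\cdot|x,a)}[W](r),
$$

*where $\mathbf H$ acts on the functions $W(x',\cdot)$.*

In (3), an adversary spends part of the radius on the next transition and distributes the rest among the successors. This is the corrected decomposition of [6, Theorem 4.2], written for costs.

**Remark 1.** The operator in [4] ties the next level to the likelihood ratio $\xi_i=q_i/p_i$ through $y_i=y\xi_i$, where $y=e^{-r}$. This is the special choice $r_i=r-\ln\xi_i$ in (3). As noted in [6], it requires $\xi_i\le1/y$. That requirement already implies $D(q\|p)\le r$, so the operator in [4] reduces to the CVaR operator of [2]. Definition 1 frees the $r_i$.

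Call $f:[0,\infty)\to[0,\infty)$ a *profile* if it is concave and nondecreasing. Every profile satisfies

$$
f(\theta r)\ge\theta f(r),\qquad 0\le\theta\le1. \tag{4}
$$

The following properties are routine analogues of those in [2], [4] and [6].

**Lemma 1.** *The operator $\mathbf T$ is a $\gamma$-contraction in the supremum norm. Its fixed point $V$ takes values in $[0,1]$ and has the following properties.*

1. *$V(x,\cdot)$ and $\mathbf T_a[V](x,\cdot)$ are profiles. More generally, $\mathbf H_p$ maps profiles to a profile.*
2. *$V(x,r)\le J(x,r)$, with equality at $r=0$.*
3. *$V(x,\cdot)$ is continuous. If $V(x,0)=0$, then $J(x,\cdot)\equiv0$.*

*Proof.* See Appendix A. □

Value iteration thus converges to a lower bound $V$ on $J$. The rest of the paper measures the gap.

## IV. Error Bounds for Discounted MDPs

Our main tool converts entropic risk into a budget requirement. Read $f(R(u))\ge u$ as saying that the budget $R(u)$ suffices to force the value $u$.

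**Lemma 2.** *Let $R:[0,1]\to[0,\infty)$ be concave with $R(0)=0$.*

1. *If $f$ is a profile and $f(R(z))\ge z$, then $f(R(u))\ge u$ for all $u\in[0,z]$. If $R(u)/u$ is strictly decreasing, the conclusion is strict for $0<u<z$.*
2. *Let $f_i$ be profiles and let $u_i\in[0,1]$ satisfy $f_i(R(u_i))\ge u_i$. For $b>0$, put*

$$
u=\frac1b\ln\sum_ip_ie^{bu_i},\qquad q_i=p_ie^{b(u_i-u)},\qquad \bar u=\sum_iq_iu_i .
$$

*Then $b(\bar u-u)=D(q\|p)\ge0$ and*

$$
\mathbf H_p[f]\big(b(\bar u-u)+R(\bar u)\big)\ge\bar u. \tag{5}
$$

*If $u>0$, then also*

$$
\mathbf H_p[f]\Big(\frac u{\bar u}\big(b(\bar u-u)+R(\bar u)\big)\Big)\ge u. \tag{6}
$$

*Proof.* See Appendix B. □

Exponential tilting overshoots the target $u$, and (6) trades the overshoot for a smaller budget. We now look for budget functions that are preserved by this step and by discounting.

**Definition 2.** *A continuous concave function $\psi:[0,1]\to[0,\infty)$ is admissible if $\psi(0)=0$, the ratio $\psi(u)/u$ is strictly decreasing, and*

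$$
\gamma\,\frac u{\bar u}\big(\bar u-u+\psi(\bar u)\big)\le\psi(c+\gamma u)\qquad(0<u\le\bar u\le1,\ \ 0\le c\le1-\gamma). \tag{7}
$$

Define

$$
\kappa_\gamma=\max_{0<s\le1}\frac{1-s}{\ln(1/(\gamma s))}. \tag{8}
$$

Differentiation shows that the maximum is attained at $s=\kappa_\gamma$, the unique root in $(0,1)$ of $1/s-1+\ln s=\ln(1/\gamma)$. For example, $\kappa_{0.5}\approx0.373$ and $\kappa_{0.95}\approx0.738$.

Each admissible function gives a way to extract a policy from $V$. We allow the iteration to be read at a stricter level $\alpha^K$ with $K\ge1$. The basic case is $K=1$.

**Algorithm 1: Policy extraction**

1. Compute $V$ and set $w=V(x_0,K\rho)$. If $w\in\{0,1\}$, return a risk-neutral optimal policy.
2. Otherwise, set $\beta=K\rho/\psi(w)$ and $\beta_t=\gamma^t\beta$.
3. In state $x$ at time $t$, find $u_t(x)=\max\{u\in[0,1]:V(x,\beta_t\psi(u))\ge u\}$.
4. Take any action that minimizes $\mathbf T_a[V]\big(x,\beta_t\psi(u_t(x))\big)$.

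By Lemmas 1 and 2, the set in Step 3 is a closed interval containing $0$, so its endpoint can be located by bisection. The policy is deterministic and Markov. Unlike the rule in [4], it does not follow the adversary's level updates. The schedule $\gamma^t\beta$ is the usual one for discounted entropic risk [8].

**Theorem 1.** *Let $\psi$ be admissible, $K\ge1$ and $w=V(x_0,K\rho)$. The policy $\hat\mu$ of Algorithm 1 satisfies*

$$
\mathrm{EVaR}_\alpha(Z\mid x_0,\hat\mu)\le w+\frac{\psi(w)}K .
$$

*Both $u\ln(1/u)$ and $\kappa_\gamma u\ln(e/u)$ are admissible. In particular, $w=V(x_0,\rho)$ and $v=J(x_0,\rho)$ satisfy*

$$
w\le v\le w+\min\Big\{w\ln\frac1w,\ \kappa_\gamma\,w\ln\frac ew\Big\}. \tag{9}
$$

*Proof.* See Appendix B. □

The additive error is therefore at most $1/e$ of the cost range, whatever the MDP, the discount factor and the level. The next theorem shows that neither the logarithm nor the constant $\kappa_\gamma$ can be improved.

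**Theorem 2.** *Fix any $\alpha,\gamma\in(0,1)$. There is a sequence of MDPs with at most two actions per state for which $w=V(x_0,\rho)$ and $v=J(x_0,\rho)$ satisfy $0<w\to0$ and*

$$
\frac{v-w}{w\ln(e/w)}\longrightarrow\kappa_\gamma .
$$

*In particular, $v/w$ is unbounded for each fixed $\alpha$ and $\gamma$.*

*Proof.* See Appendix C. □

## V. The Exact Region for a Finite Horizon

An *$n$-stage problem* is a finite decision tree with root $o$. At each of $n$ stages, the agent chooses an action and the next node is drawn from a law $P(\cdot|h,a)$. Each leaf carries a total cost $Z\in[0,1]$. Any finite-horizon MDP with total cost in $[0,1]$ unrolls into such a tree. Value iteration sets $V(h,\cdot)\equiv Z(h)$ at a leaf, and

$$
V(h,r)=\min_a\mathbf H_{P(\cdot|h,a)}[V](r)
$$

elsewhere. Shorter branches can be padded with deterministic steps, which change neither $V$ nor the optimal EVaR $J$. The proof of Lemma 1 again shows that each $V(h,\cdot)$ is a profile and that $V\le J$.

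The gap between $V$ and $J$ also has a meaning that does not refer to an algorithm. Let $\mathcal Q_r$ be the set of transition kernels $Q\ll P$ on the tree whose path laws satisfy $D(Q^\mu\|P^\mu)\le r$ for every deterministic policy $\mu$.

**Proposition 1.** *With $\mu$ ranging over deterministic policies,*

$$
V(o,r)=\sup_{Q\in\mathcal Q_r}\min_\mu\mathbb E_{Q^\mu}[Z],\qquad J(o,r)=\min_\mu\sup_{Q\in\mathcal Q_r}\mathbb E_{Q^\mu}[Z].
$$

*Proof.* See Appendix D. □

So $J-V$ is what a KL-robust agent would gain by being told the adversary's model. Our main result determines how large this gain can be.

**Theorem 3.** *Let $n\ge1$ and $K\ge1$. For an $n$-stage problem, write $w=V(o,K\rho)$ and $v=J(o,\rho)$.*

1. *For every problem and every level,*
$$
v\le w+\frac{\psi_{n-1}(w)}K. \tag{10}
$$
2. *For every $w_0\in(0,1)$, there are problems and levels along which $(w,v)\to(w_0,\ w_0+\psi_{n-1}(w_0)/K)$.*
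3. *For $K=1$, the closure of the set of pairs $(w,v)$, over all $n$-stage problems and all levels, is the Hill–Kertz region $\mathcal C_{n-1}$.*

*Proof.* See Appendix D. □

Replacing $\alpha$ by $\alpha^K$ thus divides the worst underestimate by exactly $K$. For $n\ge2$, no finite $K$ turns the computed value into an upper bound for all problems and levels.

**Corollary 1.** *Let $K=1$. Over $n$-stage problems and all levels, $\sup(v-w)=(1-1/n)^n$. Over all discounted MDPs, discount factors and levels, the closure of the set of pairs $(w,v)$ is $\mathcal C_\infty$, and $\sup(v-w)=1/e$.*

*Proof.* See Appendix D. □

The examples for Theorem 3(2) let $\alpha$ tend to $0$. The worst ratio is approached at every fixed level. It remains unbounded in $n$ even if all randomness comes from fair coins.

**Theorem 4.** *Fix $\alpha\in(0,1)$. Consider $n$-stage problems with $w=V(o,\rho)>0$, and let $v=J(o,\rho)$.*

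1. *The supremum of $v/w$ is exactly $n$.*
2. *If every positive transition probability is at least $p_{\min}$, then $v\le(1+\theta)w$ for every $\theta>0$ such that*
$$
e^\theta\ge1+\theta\,n\,\frac{\ln p_{\min}}{\ln\alpha}.
$$
*For fixed $p_{\min}\in(0,1/2]$, the supremum of $v/w$ over this class is $(1+o(1))\ln n$ as $n\to\infty$.*

*Proof.* See Appendix E. □

## VI. Examples

All our lower bounds use the following stopping problem.

**Definition 3.** *Given heights $0<z_0<\dots<z_m\le1$ and a rate $b>0$, put $k_j=b(z_{j+1}-z_j)$. The ladder starts at rung $0$. At rung $j<m$, the agent may stop, with total cost $z_j$, or continue. Continuing leads to rung $j+1$ with probability $e^{-k_j}$, and otherwise ends the problem with total cost $0$. At rung $m$, the total cost is $z_m$.*

**Lemma 3.** *Consider a ladder with $\min_jk_j>1$, and put*

$$
\delta=\big(\min_jk_j\big)^{-1/2},\qquad B=b\sum_{j=0}^{m-1}\Big(1-\frac{z_j}{z_{j+1}}\Big).
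$$

1. *Every policy has $\mathrm{ERM}_\beta(Z)\ge z_0$ for all $\beta\ge b$. If $b=\rho/z_0$, then $J(o,\rho)=z_0$.*
2. *For all $r\ge0$,*
$$
V(o,r)\le\min\Big\{z_0,\ \frac{r+\delta}{(1-\delta)B}\Big\}. \tag{11}
$$

*If each $k_j/\ln2$ is an integer, both statements still hold when the move from rung $j$ is replaced by $k_j/\ln2$ successive fair coin tosses, all of which must succeed.*

*Proof.* See Appendix C. □

For a fixed $\rho$ and any sequence of ladders with $b=\rho/z_0$ and $\delta\to0$, Lemma 3 gives

$$
\frac{J(o,\rho)}{V(o,\rho)}\ge(1-o(1))\sum_{j=0}^{m-1}\Big(1-\frac{z_j}{z_{j+1}}\Big). \tag{12}
$$

Ladders also explain informally why a prophet region appears. An adversary who must reveal the model can make every stopping rule cost $z_0$ on average by using the success probabilities $z_j/z_{j+1}$. The current height $X_j$, set to $0$ after a failure, is then a martingale. When the $k_j$ are large, the leading term of the KL divergence of this model is

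$$
\sum_j\frac{z_0}{z_{j+1}}\,k_j=b\,\big(\mathbb E\max_jX_j-z_0\big).
$$

The radius that the adversary needs is therefore about $b$ times the prophet's advantage over the gambler. By (1), that radius divided by $b$ is the term that EVaR adds to the entropic risk. The heights $z_j=z_0^{1-j/m}$ used in Appendix D are those for which this martingale attains the bound of [9].

## VII. Conclusion

With the corrected level update, EVaR value iteration returns a lower bound on the optimal EVaR, and its worst-case error is described exactly by the Hill–Kertz prophet region. The additive error never exceeds $1/e$ of the cost range. The multiplicative error is unbounded, and we have found its sharp growth in the horizon and, for each discount factor, in the computed value. In the discounted case, a Markov policy extracted from the fixed point achieves the upper bounds.

We have not determined the whole attainable region at a single fixed level $\alpha$. Our results also concern the exact fixed point. Extending the guarantee of Algorithm 1 to interpolated or sampled value functions is left for future work.

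## Appendix A: Proof of Lemma 1

The map $\mathbf H_p$ is monotone and commutes with adding a constant. Hence $\mathbf T$ is a $\gamma$-contraction. It preserves the range $[0,1]$, so $V=\lim_t\mathbf T^t[0]$ takes values in $[0,1]$.

*Part 1.* Let the $f_i$ be profiles. Clearly $\mathbf H_p[f]$ is nonnegative and nondecreasing. Take pairs $(q',(r_i'))$ and $(q'',(r_i''))$ feasible in (3) at radii $r'$ and $r''$, and let $\theta\in[0,1]$. Set

$$
q=\theta q'+(1-\theta)q'',\qquad r_i=\frac{\theta q_i'r_i'+(1-\theta)q_i''r_i''}{q_i},
$$

with $r_i=0$ if $q_i=0$. By convexity of $D(\cdot\|p)$, this pair is feasible at radius $\theta r'+(1-\theta)r''$. By concavity of $f_i$,

$$
q_if_i(r_i)\ge\theta q_i'f_i(r_i')+(1-\theta)q_i''f_i(r_i'').
$$

So $\mathbf H_p[f]$ is concave. Minima and pointwise limits of profiles are profiles, which proves Part 1.

*Part 2.* If $f_i(r)\le c_i+r/b$ for all $i$ and $r$, then (2) and (3) give

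$$
\mathbf H_p[f](r)\le\frac1b\ln\sum_ip_ie^{bc_i}+\frac rb. \tag{13}
$$

Let $Z_t$ be the discounted cost of the first $t$ steps. We claim that

$$
\mathbf T^t[0](x,r)\le\mathrm{ERM}_\beta(Z_t\mid x,\mu)+r/\beta
$$

for all $x,r,\mu$ and $\beta$. This is clear for $t=0$. For the induction step, fix a first action $a$. Apply the hypothesis to the continuation policies with parameter $\gamma\beta$, and use (13) with $b=\gamma\beta$. This gives

$$
\mathbf T_a\big[\mathbf T^t[0]\big](x,r)\le\mathrm{ERM}_\beta(Z_{t+1}\mid x,a_0=a,\mu)+r/\beta .
$$

The entropic risk of a mixture is at least the smallest entropic risk of its components, so the claim follows. Let $t\to\infty$ and take infima over $\beta$ and $\mu$ to get $V\le J$.

At $r=0$, feasibility in (3) forces $q=p$ and $r_i=0$ on the support of $p$. Thus $V(\cdot,0)$ solves the risk-neutral Bellman equation and equals $J(\cdot,0)$.

*Part 3.* Concavity gives continuity on $(0,\infty)$. Hoeffding's lemma gives $\mathrm{ERM}_\beta(Z)\le\mathbb E[Z]+\beta/8$, and hence

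$$
V(x,0)\le V(x,r)\le J(x,r)\le V(x,0)+\sqrt{r/2}.
$$

This proves continuity at $0$. If $V(x,0)=0$, a risk-neutral optimal policy has $Z=0$ almost surely, so $J(x,\cdot)\equiv0$. □

## Appendix B: Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** For Part 1, we may assume $0<u<z$. Let $\theta=\min\{1,R(u)/R(z)\}$, with $\theta=1$ if $R(z)=0$. Since $R(u)/u$ is nonincreasing, $\theta\ge u/z$. This inequality is strict if $R(u)/u$ is strictly decreasing. By (4),

$$
f(R(u))\ge f(\theta R(z))\ge\theta z,
$$

which proves both assertions.

For Part 2, we have $\ln(q_i/p_i)=b(u_i-u)$ on the support of $p$, so $D(q\|p)=b(\bar u-u)$. Use this $q$ in (3), with $r_i=R(u_i)$. Jensen's inequality gives $\sum_iq_ir_i\le R(\bar u)$, and the objective is at least $\bar u$. This proves (5). Applying (4) with $\theta=u/\bar u$ gives (6). □

**Proof of Theorem 1.** If $w=1$, the bound is trivial. If $w=0$, then $V(x_0,0)=0$ and the returned policy has zero cost. Assume $0<w<1$, so that $\psi(w)>0$.

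*Step 1: a one-step inequality.* Fix $t$ and $x$. Write $b=\beta_t$ and $u=u_t(x)$. Let $a$ be the chosen action and $f=\mathbf T_a[V](x,\cdot)$. We have

$$
f(b\psi(u))=V(x,b\psi(u))=u. \tag{14}
$$

The last equality follows from continuity and maximality if $u<1$, and from $V\le1$ if $u=1$. Put

$$
\tilde u=\frac1{\gamma b}\ln\sum_{x'}P(x'|x,a)\,e^{\gamma b\,u_{t+1}(x')},\qquad z=C(x,a)+\gamma\tilde u\in[0,1].
$$

We claim that $z\le u$.

First we show $f(b\psi(z))\ge z$. If $\tilde u=0$, this holds because $f\ge C(x,a)$. Otherwise, apply (6) to the profiles $V(x',\cdot)$, with parameter $\gamma b$, values $u_{t+1}(x')$ and $R=\gamma b\psi$. By (7), the radius in (6) is at most $b\psi(z)$. Hence $\mathbf H_{P(\cdot|x,a)}[V](b\psi(z))\ge\tilde u$, as required.

If $0<u<z$, the strict form of Lemma 2(1) now contradicts (14). If $u=0$, then $f(0)=0$. This forces $C(x,a)=0$ and $V(x',0)=0$ for every possible successor $x'$. By Lemma 1, $f\equiv0$, and so $z=0$. The claim follows.

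*Step 2: the risk of the policy.* The inequality $z\le u$ says that

$$
M_t=\exp\big(\beta\,(Z_t+\gamma^tu_t(x_t))\big)
$$

is a supermartingale under $\hat\mu$. By bounded convergence, $\mathrm{ERM}_\beta(Z)\le u_0(x_0)$. Since $V(x_0,\beta\psi(w))=V(x_0,K\rho)=w$, the strict form of Lemma 2(1) gives $u_0(x_0)=w$. By (1),

$$
\mathrm{EVaR}_\alpha(Z\mid x_0,\hat\mu)\le w+\rho/\beta=w+\psi(w)/K.
$$

*Step 3: admissibility.* Only (7) needs checking. Put $s=u/\bar u$. For $\psi(u)=u\ln(1/u)$, the inequality $1-s\le\ln(1/s)$ gives

$$
\frac u{\bar u}\big(\bar u-u+\psi(\bar u)\big)=u\Big(1-s+\ln\frac1{\bar u}\Big)\le\psi(u).
$$

Concavity gives $\psi(c+\gamma u)\ge(1-\gamma)\psi\big(c/(1-\gamma)\big)+\gamma\psi(u)\ge\gamma\psi(u)$, and (7) follows.

For $\psi(u)=\kappa_\gamma u\ln(e/u)$, definition (8) shows that the left side of (7) is

$$
\gamma u\Big(1-s+\kappa_\gamma\ln\frac e{\bar u}\Big)\le\kappa_\gamma\gamma u\ln\frac e{\gamma s\bar u}=\psi(\gamma u).
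$$

This $\psi$ is increasing on $[0,1]$, so (7) holds. □

## Appendix C: Proofs of Lemma 3 and Theorem 2

**Proof of Lemma 3.** The policy that continues until rung $j$ and then stops pays $z_j$ with probability $e^{-b(z_j-z_0)}$. For $\beta\ge b$, it therefore has

$$
\mathbb E[e^{\beta Z}]\ge e^{\beta z_j-b(z_j-z_0)}\ge e^{\beta z_0}.
$$

The cost law of any policy is a mixture of these laws, so $\mathrm{ERM}_\beta(Z)\ge z_0$. If $b=\rho/z_0$, then $\rho/\beta\ge z_0$ for $\beta\le b$. By (1), every policy then has EVaR at least $z_0$, and stopping at once attains this value.

For Part 2, let $V_j$ be the value profile at rung $j$. The option to stop gives $V_j\le z_j$. Put $B_j=\sum_{i=j}^{m-1}k_i/z_{i+1}$, so that $B_0=B$ and $B_m=0$. We prove by backward induction that

$$
(1-\delta)B_jV_j(r)\le r+\delta. \tag{15}
$$

This is trivial for $j=m$.

Write $d$ for the KL divergence between Bernoulli laws. Apply (2) with unit parameter and payoffs $k_j+1-1/\delta$ and $0$. Since $e^{1-1/\delta}\le\delta$ and $1/\delta\le\delta k_j$, every $q\in[0,1]$ satisfies

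$$
d(q\|e^{-k_j})\ge q\Big(k_j+1-\frac1\delta\Big)-\ln\big(1+e^{1-1/\delta}\big)\ge q\big((1-\delta)k_j+1\big)-\delta .
$$

The value of continuing is the supremum of $qV_{j+1}(r')$ subject to

$$
d(q\|e^{-k_j})+qr'\le r. \tag{16}
$$

For such $(q,r')$, the induction hypothesis and $V_{j+1}\le z_{j+1}$ give

$$
\begin{aligned}
r+\delta&\ge q\big((1-\delta)k_j+r'+1\big)\\
&\ge(1-\delta)\,q\big(k_j+B_{j+1}V_{j+1}(r')\big)\ \ge\ (1-\delta)B_j\,qV_{j+1}(r').
\end{aligned}
$$

This proves (15), and hence (11).

In the coin-tossing version, the cost laws of the policies are unchanged. Suppose the adversary gives the tosses success probabilities $q_1,q_2,\dots$ with product $q$, and leaves radius $r'$ at the next rung. Unrolling (3) gives

$$
\sum_i\Big(\prod_{l<i}q_l\Big)d(q_i\|1/2)+qr'\le r.
$$

By the chain rule and the data-processing inequality, the sum is at least $d(q\|e^{-k_j})$. So (16) still holds, and the same proof applies. □

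**Proof of Theorem 2.** A ladder with $z_j\le\gamma^j$ for all $j$ can be realized as a discounted MDP. Continuing costs nothing, and failure leads to a cost-free absorbing state. Stopping at rung $j$ incurs the cost $(1-\gamma)\gamma^{-j}z_j$ at that step and at every later step. Rung $j$ can be reached only at time $j$, so the total cost is $z_j$. Since $\mathbf H_p$ is positively homogeneous, $\gamma^j$ times the fixed point at rung $j$ equals $V_j$. Lemma 3 therefore applies.

Let $s\in(0,1)$ attain the maximum in (8). For $m\ge2$, take

$$
z_j=\gamma^ms^{m-j}\quad(1\le j\le m),\qquad z_0=z_1/m,\qquad b=\rho/z_0 .
$$

Then $k_0=\rho(m-1)$, and $k_j\ge\rho m(1/s-1)$ for $j\ge1$. Hence $\delta\to0$ as $m\to\infty$. We have $v=z_0$, so $w>0$ by (9). By (12), $w\le\bar w$ for some

$$
\bar w=(1+o(1))\frac{z_0}{m(1-s)}.
$$

In particular, $\ln(e/\bar w)=(1+o(1))\,m\ln(1/(\gamma s))$. Since $u\ln(e/u)$ is increasing, for large $m$ we get

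$$
\frac{v-w}{w\ln(e/w)}\ge\frac{z_0-\bar w}{\bar w\ln(e/\bar w)}\longrightarrow\frac{1-s}{\ln(1/(\gamma s))}=\kappa_\gamma .
$$

The matching upper bound is (9). □

## Appendix D: Proofs of Proposition 1, Theorem 3 and Corollary 1

**Proof of Proposition 1.** Given $Q$, let $r_Q(h)$ be the largest divergence between the path laws from node $h$, over deterministic policies. By the chain rule,

$$
r_Q(h)=\max_a\Big[D\big(Q(\cdot|h,a)\|P(\cdot|h,a)\big)+\sum_{h'}Q(h'|h,a)\,r_Q(h')\Big].
$$

So $Q(\cdot|h,a)$ and the radii $r_Q(h')$ are feasible in (3) at radius $r_Q(h)$, for every $a$. By backward induction, the optimal expected cost from $h$ under $Q$ is at most $V(h,r_Q(h))$.

Conversely, start with radius $r$ at the root. At each node, choose an $\varepsilon$-optimal pair in (3) for every action, and pass the radii $r_i$ to the children. The resulting kernel lies in $\mathcal Q_r$ and has optimal expected cost at least $V(o,r)-n\varepsilon$. This proves the first identity.

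Deterministic policies minimize $\mathrm{ERM}_\beta$ for each $\beta$, so by (1) they suffice for $J$. Fix such a policy $\mu$. Any path law within divergence $r$ of $P^\mu$ equals $Q^\mu$ for a kernel $Q$ that agrees with $P$ off the paths of $\mu$. This kernel lies in $\mathcal Q_r$, because the chain-rule sum for any other deterministic policy is a subsum of the one for $\mu$. The second identity now follows from (1). □

For the upper bounds, define $U_\beta=Z$ at the leaves and

$$
U_\beta(h)=\min_a\frac1\beta\ln\sum_{h'}P(h'|h,a)\,e^{\beta U_\beta(h')}
$$

elsewhere. This is the entropic risk of the policy that takes the minimizing actions. It is continuous in $\beta$.

**Lemma 4.** *Fix $\beta>0$. Let $R_0\equiv0,R_1,\dots,R_n$ be nonnegative concave functions on $[0,1]$ that vanish at $0$. Suppose that*

$$
\frac u{\bar u}\big(\beta(\bar u-u)+R_{j-1}(\bar u)\big)\le R_j(u),\qquad 1\le j\le n, \tag{17}
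$$

*for all pairs $0<u\le\bar u$ that arise in Lemma 2(2) from $b=\beta$ and a transition law of the tree. Then $V\big(h,R_j(U_\beta(h))\big)\ge U_\beta(h)$ at every node $h$ with $j$ stages remaining.*

*Proof.* The claim is clear at the leaves. For the induction step, fix an action at $h$. Let $f$ be its profile, and let $u\ge U_\beta(h)$ be its term in the minimum defining $U_\beta(h)$. By (6) and (17), $f(R_j(u))\ge u$; this is trivial if $u=0$. Lemma 2(1) then gives $f\big(R_j(U_\beta(h))\big)\ge U_\beta(h)$. Now minimize over actions. □

**Proof of Theorem 3(1).** The functions $R_j=\beta\psi_j$ satisfy (17). For $j=1$, this follows from $\bar u\le1$. For $j\ge2$, it is equivalent to

$$
\frac u{\bar u}+(j-1)\,\bar u^{1/(j-1)}\ge j\,u^{1/j},
$$

which is the arithmetic–geometric mean inequality. We apply Lemma 4 to the children of the root, and treat the root separately.

Put $\psi=\psi_{n-1}$. Choose a root action whose profile $f$ satisfies $f(K\rho)=w$. Apply Lemma 2(2) to its children $h_i$, with $b=\beta$, $u_i=U_\beta(h_i)$ and $R=\beta\psi$. We obtain $u=u(\beta)$ and $\bar u=\bar u(\beta)\ge u$, both continuous in $\beta$, such that

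$$
f\big(\beta(\bar u-u+\psi(\bar u))\big)\ge\bar u,\qquad v\le u+\rho/\beta. \tag{18}
$$

The second inequality holds because $u$ is the entropic risk of a policy.

Suppose that (10) fails. Choose $w'\in(w,v)$ with $\psi(w')\le K(v-w')$. For $\beta\le K\rho$, the bound $\bar u+\psi(\bar u)\le1$ and (18) give $\bar u\le f(K\rho)<w'$. For large $\beta$, we have $\bar u\ge v-\rho/\beta>w'$. So $\bar u=w'$ for some $\beta$. For that $\beta$,

$$
\beta\big(\bar u-u+\psi(\bar u)\big)\le\beta\big(w'-u+K(v-w')\big)\le K\beta(v-u)\le K\rho .
$$

Now (18) gives $w'\le f(K\rho)=w$, a contradiction. □

**Proof of Theorem 3(2).** For $n=1$, use the constant cost $w_0$. Otherwise, put $m=n-1$, $\psi=\psi_m$ and $v_0=w_0+\psi(w_0)/K<1$. For $u\in(0,v_0)$, let $\mathcal L_u$ be the ladder with

$$
z_j=u^{1-j/m}\quad(0\le j\le m),\qquad b=\frac\rho{v_0-u}.
$$

Fix $N\ge2$. The root has a single action, which leads uniformly to one of the ladders $\mathcal L_{u_i}$, where $u_i=iv_0/N$ and $1\le i<N$. This is an $n$-stage problem.

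*Step 1: a lower bound on $v$.* Fix a policy and $\beta>0$, and put $\theta=\rho/\beta$. If $\theta>v_0-v_0/N$, then $\mathrm{ERM}_\beta(Z)+\theta\ge v_0-v_0/N$.

Otherwise, take the largest $i$ with $u_i\le v_0-\theta$. Then $u_i+\theta\ge v_0-v_0/N$, and $\beta$ is at least the rate of $\mathcal L_{u_i}$. Lemma 3(1) gives $\mathbb E[e^{\beta Z}]\ge e^{\beta u_i}/N$. Also $1/\beta\le1/\rho$, because $\theta\le1$. The two cases together yield

$$
v\ge v_0-\frac{v_0}N-\frac{\ln N}\rho. \tag{19}
$$

*Step 2: a line above all the ladder profiles.* Define

$$
t(u)=\frac{\psi(u)}{v_0-u},\qquad\sigma=\frac{v_0-w_0}{K+\psi'(w_0)},\qquad\Lambda(\tau)=w_0+\sigma(\tau-K).
$$

Since $K+\psi'(w_0)\ge(m+1)(1-w_0^{1/m})$, we have $0<K\sigma\le mw_0/(m+1)$. Thus $\Lambda$ is increasing, $\Lambda(0)\ge0$ and $\sigma\le w_0$.

Put $\Delta=u-w_0$. Substituting the tangent bound $u^{1/m}\le w_0^{1/m}+w_0^{1/m-1}\Delta/m$ into the definition of $\psi$ gives

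$$
\psi(u)\ge\psi(w_0)+\psi'(w_0)\Delta-w_0^{1/m-1}\Delta^2 .
$$

Using the definitions of $v_0$ and $\sigma$, we obtain

$$
\begin{aligned}
(v_0-u)\big(\Lambda(t(u))-u\big)&=\Delta^2+\sigma\big(\psi(u)-\psi(w_0)-\psi'(w_0)\Delta\big)\\
&\ge\Delta^2\big(1-w_0^{1/m}\big)\ge0 .
\end{aligned}
$$

So $\Lambda(t(u))\ge u$. Since $\Lambda$ is affine and increasing with $\Lambda(0)\ge0$,

$$
\min\Big\{u,\ \frac{\tau u}{t(u)}\Big\}\le\Lambda(\tau)\qquad\text{for all }\tau\ge0. \tag{20}
$$

*Step 3: an upper bound on $w$.* The ladder $\mathcal L_u$ has $B=\rho\,t(u)/u$. Let $\delta$ be the largest of the parameters in Lemma 3 over the $N-1$ ladders. For fixed $N$, it tends to $0$ as $\rho\to\infty$. By (11) and (20), each ladder's value at radius $r$ is at most $(1-\delta)^{-1}\Lambda((r+\delta)/\rho)$. At the root, feasibility implies $\sum_iq_ir_i\le K\rho$. Hence

$$
w\le\frac{\Lambda(K+\delta/\rho)}{1-\delta}\longrightarrow w_0\qquad(\rho\to\infty). \tag{21}
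$$

Let $N\to\infty$, choosing $\rho$ large enough for each $N$. By (19) and (21), $\liminf v\ge v_0$ and $\limsup w\le w_0$. The right side of (10) is continuous and strictly increasing in $w$, so $(w,v)\to(w_0,v_0)$. □

**Proof of Theorem 3(3).** By $V\le J$ and Part 1, every pair lies in the closed set $\mathcal C_{n-1}$. By Part 2, its upper boundary lies in the closure of the attained pairs. For $\theta\in[0,1]$, replace each leaf cost $Z$ by $(1-\theta)w_0+\theta Z$. This applies the same affine map to both $w$ and $v$, and so fills the segment from $(w_0,w_0)$ to $(w_0,v_0)$. Constant costs give $(0,0)$ and $(1,1)$. □

**Proof of Corollary 1.** The maximum of $\psi_{n-1}$ is $(1-1/n)^n$, and the maximum of $\psi_\infty$ is $1/e$. Discounted pairs lie in $\mathcal C_\infty$ by (9). Conversely, turn an $n$-stage problem into a discounted MDP by making each leaf absorbing with cost $(1-\gamma)Z$ per step, and giving all other steps zero cost. This multiplies both $w$ and $v$ by $\gamma^n$. Let $\gamma\to1$ and then $n\to\infty$. □

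## Appendix E: Proof of Theorem 4

*Part 1.* By (10), $v\le w+\psi_{n-1}(w)\le nw$. For the lower bound, take the ladder with $m=n$, heights $z_j=\varepsilon^{n-j}$ and rate $b=\rho/z_0$. Then $\min_jk_j=\rho(1/\varepsilon-1)\to\infty$ as $\varepsilon\to0$. By (12), $v/w\ge(1-o(1))\,n(1-\varepsilon)\to n$.

*Part 2, upper bound.* Put $L=\ln(1/p_{\min})$. Every pair arising in Lemma 2(2) satisfies $\beta(\bar u-u)=D(q\|p)\le L$. Define the concave functions

$$
R_j(u)=\beta u\ln\Big(1+\frac{jL}{\beta u}\Big),\qquad R_j(0)=0 .
$$

Using $1-u/\bar u\le\ln(\bar u/u)$, the left side of (17) is

$$
\beta u\Big(1-\frac u{\bar u}+\ln\frac{\beta\bar u+(j-1)L}{\beta\bar u}\Big)\le\beta u\ln\frac{\beta\bar u+(j-1)L}{\beta u}\le R_j(u).
$$

So Lemma 4 gives $V(o,R_n(U))\ge U$, where $U=U_\beta(o)$.

The product $\beta U$ is continuous in $\beta$ and tends to $0$ as $\beta\to0$. It is at least $\beta v-\rho$, which tends to infinity because $v\ge w>0$. Choose $\beta$ with $\beta U=\rho/\theta$. The assumption on $\theta$ gives

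$$
R_n(U)=\frac\rho\theta\ln\Big(1+\frac{\theta nL}\rho\Big)\le\rho .
$$

Hence $w\ge U$, and $v\le U+\rho/\beta=(1+\theta)U\le(1+\theta)w$. For fixed $\alpha$ and $p_{\min}$ and large $n$, the choice $\theta=\ln n+2\ln\ln n$ is allowed.

*Part 2, lower bound.* For large $n$, put $M=\lfloor\sqrt n\rfloor$, $I=\lceil\ln n\rceil$ and $m=M-I$. Let $N_0=0$ and $N_j=(I+j)^2$ for $1\le j\le m$. Take

$$
b=\rho+M^2\ln2,\qquad z_j=\frac{\rho+N_j\ln2}b .
$$

Then $b=\rho/z_0$, and $k_j=(N_{j+1}-N_j)\ln2\ge I\ln2\to\infty$. The coin-tossing version of this ladder has $M^2\le n$ stages, and its positive transition probabilities are $1/2$ and $1$. By (12),

$$
\frac vw\ge(1-o(1))\sum_{i=I+2}^{M}\frac{2i-1}{i^2+\rho/\ln2}=(2-o(1))\ln\frac MI=(1-o(1))\ln n .
$$

This matches the upper bound. □
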